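# A SHORT PROOF OF THE STRONG APPROXIMATION OF NONPARAMETRIC AUTOREGRESSION BY REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann and Kreiss (1998) paired a nonparametric autoregression of length $T$ with a fixed-design regression so that the sums of the errors over a dyadic interval of expected sample size $n$ differ by $O(n^{1/4}\log T+T^\delta)$. We give a short proof which avoids their multiscale embedding and yields the stronger bound $O(T^\delta)$, for any $\delta>0$ and all intervals at once. The assumptions are theirs: a stationary, geometrically $\beta$-mixing Markov chain with a continuous marginal distribution, and nondegenerate innovations with uniformly bounded conditional moments of every order. The exceptional designs and the exceptional event have probability $O(T^{-\lambda})$, for any $\lambda$. Under smoothness, bandwidth and design conditions, their approximation of local polynomial estimators follows with an improved rate.

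*Key words and phrases.* Nonparametric autoregression, nonparametric regression, strong approximation, Skorokhod embedding, local polynomial estimator.

## 1. Introduction

In the autoregressive model

$$X_t=m(X_{t-1})+\varepsilon_t,\qquad t=1,\dots,T, \tag{1.1}$$

every innovation influences the later design points. Neumann and Kreiss (1998), henceforth NK, showed that smoothers of $m$ nevertheless behave as they do in a regression with fixed design and independent errors. Their central result, Theorem 2.1, pairs the two models so that the sums of the errors over a dyadic interval of probability $2^{-j}$ differ by

$$O\big((T2^{-j})^{1/4}\log T+T^\delta\big). \tag{1.2}$$

From this they derive the strong approximation of local polynomial estimators (LPE's) in their Theorem 2.2.

The proof of (1.2) in NK attaches a Wiener process and a time budget to every node of a dyadic tree. An innovation which exhausts one budget is continued in the process of the parent node. The overflowing pieces are later reassembled into further Wiener processes. Grama and Neumann (2006) use a pairing of the same type, again by Skorokhod embedding and with the exponent $1/4$, to prove asymptotic equivalence of the two experiments.

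We replace this construction by the repetition of one simple step. Consider first a single sum of $T$ errors of unit variance, and a Wiener process on $[0,T]$. Embed only the *first half* of the errors. The increment over the unused time is conditionally normal with variance $T/2+O_P(\sqrt T)$. Rescaling it to variance exactly $T/2$ changes it by only $O_P(1)$ and makes it independent of the first half. We are back at the original problem with half the sample size, so $O(\log T)$ steps finish the construction. To treat all intervals, we do this on one partition of the line and rescale the Haar coefficients of the unused increments. No overflow occurs, and the dyadic tree survives only in an elementary lemma on Gaussian vectors.

Under the assumptions of NK, this argument removes the first term of (1.2). The resulting bound does not depend on the scale, so summation by parts replaces the wavelet expansions which NK need for weighted sums. Their bootstrap results are not treated here.

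Several ingredients are borrowed. The embedding with one Wiener process per cell is the "monoscale" scheme which NK describe and set aside as suboptimal. The observation that the stopping times inherit the mixing property is also theirs. Successive replacement by Gaussian variables goes back to Lindeberg (1922), and was used for transportation distances by Zhai (2018). Completing a random variance to a fixed one is a standard device for martingales; see Bolthausen (1982) and Cattaneo, Masini and Underwood (2025). Eldan, Mikulincer and Zhai (2020) combine an embedding with a comparison of Gaussian covariances. Our Lemma 2.2 is Lévy's midpoint construction, that is, the Gaussian case of the dyadic scheme of Komlós, Major and Tusnády (1975). Recently, Li and Wu (2026) used a different recursive Gaussian transport for partial sums indexed by time in a fixed dimension. We have not found the halving argument, or the bound $T^\delta$ for the present problem, in the literature.

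Section 2 states the results, and Section 3 contains the proofs. No result of NK is used.

## 2. Pairing autoregression with regression

Let $m(x)=E(X_t\mid X_{t-1}=x)$ in (1.1), and let $Q_x$ be the conditional law of $\varepsilon_t$ given $X_{t-1}=x$. It has mean zero, and we denote its variance by $v(x)$. NK take $v$ to be bounded away from zero on compact intervals. We need only $\sigma^2=Ev(X_0)>0$, which is assumed throughout. The following conditions are those of NK.

**(A1)** $\{X_t\}$ is a strictly stationary, time-homogeneous Markov chain with a continuous marginal distribution function $F$. Its $\beta$-mixing coefficients $\beta(q)$ decay geometrically.

**(A2)** $\sup_x\int|y|^M\,Q_x(dy)<\infty$ for every $M<\infty$.

For a fixed design $(x_0,\dots,x_{T-1})$, the corresponding regression model is

$$Y_t=m(x_{t-1})+\eta_t,\qquad t=1,\dots,T, \tag{2.1}$$

with independent errors $\eta_t\sim Q_{x_{t-1}}$. A *pairing* of two random vectors is a construction of copies of them on one probability space.

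We write $U=\tilde O(a_T)$ if for every $\lambda$ there is a $C_\lambda$ with $P(|U|>C_\lambda a_T)\le C_\lambda T^{-\lambda}$. The constants will always be uniform in the running indices and in the admissible designs. Hence such a bound carries over to a maximum of polynomially many variables. Small values of $T$ can be absorbed in the constants, so we take $T$ large.

Two lemmas are needed. The first is a routine blocking estimate, similar to Lemma 2.1 of NK.

**LEMMA 2.1.** *Let $\xi_1,\dots,\xi_n$, $n\le T$, be nonnegative random variables whose $\beta$-mixing coefficients obey a fixed geometric bound. Put $s=\sum E\xi_t$.*

(i) *If $\xi_t\le L$ for all $t$, then $\sum\xi_t-s=\tilde O(\sqrt{Ls}\,\log T+L\log^2T)$.*

(ii) *If $\max_tE\xi_t^M=O(1)$ for every $M$, then $\sum\xi_t-s=\tilde O(T^\theta(\sqrt s+1))$ for every $\theta>0$.*

For the second lemma, let $d=2^J$. A *dyadic block* is a subset of $\{1,\dots,d\}$ of the form $D=\{(k-1)2^j+1,\dots,k2^j\}$. We write $|D|$ for its cardinality, and $z(D)=\sum_{k\in D}z_k$ for $z\in\mathbb R^d$.

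**LEMMA 2.2.** *Suppose that $\alpha\in\mathbb R^d$ satisfies*

$$\big|\alpha(D)-|D|\big|\le\tfrac12\sqrt{|D|}\qquad\text{for all dyadic blocks }D. \tag{2.2}$$

*Let $N_k\sim\mathcal N(0,\alpha_k)$, $k=1,\dots,d$, be independent. There is a matrix $\Lambda_\alpha$, continuous in $\alpha$, such that $G=\Lambda_\alpha N$ has independent standard normal coordinates and*

$$\operatorname{var}\Big(\sum_{k\le l}(N_k-G_k)\Big)\le4(J+1)^2,\qquad l=1,\dots,d.$$

### 2.1. Approximation of partial sums over intervals

For $-\infty\le x\le\infty$, define

$$S(x)=\sum_{t=1}^T\varepsilon_t\mathbf 1\{X_{t-1}<x\},\qquad S'(x)=\sum_{t=1}^T\eta_t\mathbf 1\{x_{t-1}<x\}.$$

**THEOREM 2.1.** *Assume* (A1) *and* (A2), *and let $\delta,\lambda>0$. There are a constant $C$ and sets $\Omega_T\subset\mathbb R^T$ with $P((X_0,\dots,X_{T-1})\notin\Omega_T)\le CT^{-\lambda}$ such that the following holds. For every design in $\Omega_T$, there is a pairing of $(X_0,\varepsilon_1,\dots,\varepsilon_T)$ with $(\eta_1,\dots,\eta_T)$ for which*

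$$P\Big(\sup_x|S(x)-S'(x)|>CT^\delta\Big)\le CT^{-\lambda}.$$

The sum of the innovations with $X_{t-1}\in[y,z)$ is $S(z)-S(y)$, and likewise in the regression model. Thus the two sums differ by at most $2CT^\delta$, simultaneously for all $y<z$. This contains Corollary 2.1 of NK. Taking $y=F^{-1}((k-1)2^{-j})$ and $z=F^{-1}(k2^{-j})$, with $F^{-1}(0)=-\infty$ and $F^{-1}(1)=\infty$, gives their Theorem 2.1. The next statement contains their Corollary 2.2. In it, $TV$ denotes total variation.

**COROLLARY 2.1.** *In the setting of Theorem* 2.1, *with probability at least $1-CT^{-\lambda}$,*

$$\Big|\sum_tw(X_{t-1})\varepsilon_t-\sum_tw(x_{t-1})\eta_t\Big|\le CT^\delta\,TV(w)$$

*for all integrable functions $w$ of bounded variation.*

### 2.2. Approximation of local polynomial estimators

Let $K$ be a nonnegative kernel of bounded variation which vanishes outside $[-1,1]$. Let the bandwidth satisfy $h=O(T^{-\kappa})$ and $h^{-1}=O(T^{1-\kappa})$ for some $\kappa>0$. Put $u(z)=(1,z,\dots,z^{p-1})^\top$. The LPE $\hat m_h(x)$ is the first coordinate of the vector $\vartheta$ which minimizes

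$$\sum_tK\Big(\frac{x-X_{t-1}}h\Big)\Big(X_t-\vartheta^\top u\Big(\frac{x-X_{t-1}}h\Big)\Big)^2.$$

The estimator $\tilde m_h(x)$ is computed in the same way from the pairs $(x_{t-1},Y_t)$. For a fixed interval $[a,b]$, $a<b$, we assume:

**(A3)** $X_0$ has a bounded density $p_X$. Uniformly in $x\in[a,b]$ and large $T$, the smallest eigenvalue of
$$\Psi_x=\int K(z)u(z)u(z)^\top p_X(x-hz)\,dz$$
is bounded away from zero.

**(A4)** $m$ has a bounded $p$th derivative on a neighborhood of $[a,b]$.

**REMARK 1.** NK assume that $\int K>0$ and that $p_X$ is bounded away from zero on $[a,b]$. They pass from this to the eigenvalue bound in their (5.27). Since a nonzero polynomial has finitely many zeros, that passage is valid if $K$ has positive integral on each side of the origin. It is also valid if the lower bound on $p_X$ holds on a neighborhood of $[a,b]$. Some such proviso is implicit in their statement: for a one-sided kernel and $p_X$ supported on $[a,b]$, the LPE is undefined at one endpoint.

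**THEOREM 2.2.** *Assume* (A1) *to* (A4), *with $K$ and $h$ as above. Under the pairing of Theorem* 2.1,

$$\sup_{x\in[a,b]}|\hat m_h(x)-\tilde m_h(x)|=O\big(h^p(Th)^{-1/2}\log T+(Th)^{-1}T^\delta\big)$$

*with probability $1-O(T^{-\lambda})$, uniformly over the designs in $\Omega_T$.*

For $\delta\le\kappa/4$, the last term is $O((Th)^{-3/4})$. This gives Theorem 2.2 of NK, where the corresponding term is $(Th)^{-3/4}\log T$.

## 3. Proofs

We use four classical facts.

*Skorokhod embedding.* For each centered law $Q$ there are random levels $U\le0\le U'$, whose joint law depends measurably on $Q$, with the following property. Let $B$ be an independent Wiener process, and let $\tau$ be the time at which it first hits $\{U,U'\}$. Then $B(\tau)\sim Q$, $E\tau=\int y^2Q(dy)$, and $E\tau^M\le c_M\int|y|^{2M}Q(dy)$ for $M\ge1$. See Hall and Heyde (1980, Appendix I) and Kallenberg (2002, Chapter 14).

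*Gluing.* Pairings of $V$ with $V'$ and of $V'$ with $V''$ can be realized on one probability space with the same $V'$. It suffices to draw $V$ and $V''$ from their conditional laws given $V'$.

*Bernstein's inequality.* Consider a sum of independent centered variables, each bounded in modulus by $L$, with total variance at most $V$. Its modulus exceeds $\sqrt{2Vz}+Lz$ with probability at most $2e^{-z}$.

*Marcinkiewicz–Zygmund inequality.* For independent centered $\eta_t$ and $M\ge2$, we have $\|\sum\eta_t\|_M\le c_M(\sum\|\eta_t\|_M^2)^{1/2}$.

**PROOF OF LEMMA 2.1.** (i) Given $\lambda$, choose an integer $q=O(\log T)$ such that the mixing coefficient at lag $q$ is at most $T^{-\lambda-1}$. Split the indices into residue classes modulo $q$. By separating one variable at a time, we see that the joint law of a class of size $n_i$ is within $n_iT^{-\lambda-1}$ of the product of its marginals in total variation.

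Let $s_i$ be the expected sum over class $i$. Since $\operatorname{var}\xi_t\le LE\xi_t$, Bernstein's inequality applies with $V=Ls_i$ and $z=(\lambda+1)\log T$. With probability $1-O(T^{-\lambda})$, every class sum is therefore within $\sqrt{2Ls_iz}+Lz$ of $s_i$. Add these bounds and use $\sum_i\sqrt{s_i}\le\sqrt{qs}$.

(ii) Apply (i) to $\min(\xi_t,L)$ with $L=T^{\theta/2}$. The truncation changes the sum with probability $O(TL^{-M})$, and it changes the expectation by $O(TL^{1-M})$. Take $M$ large. □

**PROOF OF LEMMA 2.2.** Let $D_0=\{1,\dots,d\}$. For a dyadic block $D$ with left half $D'$ and right half $D''$, put

$$\nabla_Dz=z(D')-z(D''),\qquad\rho_D=\frac{\nabla_D\alpha}{\alpha(D)},\qquad U_D=\nabla_DN-\rho_DN(D).$$

Condition (2.2) gives $\alpha_k>0$, $\alpha(D)\ge|D|/2$ and $|\nabla_D\alpha|\le\sqrt{|D|/2}$. Hence $|\rho_D|<1$ and

$$|\rho_D|\sqrt{\alpha(D)}\le1,\qquad\big|\sqrt{\alpha(D)}-\sqrt{|D|}\big|\le\tfrac12. \tag{3.1}$$

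The variable $U_D$ has variance $(1-\rho_D^2)\alpha(D)$ and is uncorrelated with $N(D)$. It is therefore uncorrelated with every linear form in $N$ whose coefficients are constant on $D$. Dyadic blocks are nested or disjoint, so $N(D_0)$ and all the $U_D$ are independent. Define $G$ through its Haar coefficients:

$$G(D_0)=\sqrt d\,\frac{N(D_0)}{\|N(D_0)\|_2},\qquad\nabla_DG=\sqrt{|D|}\,\frac{U_D}{\|U_D\|_2}.$$

These have the joint law of the Haar coefficients of a standard normal vector, so $G$ is standard normal. By (3.1),

$$\begin{aligned}\|\nabla_D(N-G)\|_2&\le|\rho_D|\sqrt{\alpha(D)}+\Big|\sqrt{(1-\rho_D^2)\alpha(D)}-\sqrt{|D|}\Big|\\&\le2|\rho_D|\sqrt{\alpha(D)}+\tfrac12\le\tfrac52.\end{aligned}$$

Let $P_l=\sum_{k\le l}(N_k-G_k)$. Then $P_0=0$ and $\|P_d\|_2\le1/2$. For a dyadic block $D=\{i+1,\dots,i+2j\}$,

$$P_{i+j}=\tfrac12(P_i+P_{i+2j})+\tfrac12\nabla_D(N-G).$$

Every $l$ is reached after at most $J$ bisections. Thus $\|P_l\|_2\le\frac12+\frac54J\le2(J+1)$. □

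**PROOF OF THEOREM 2.1.** We may assume $\delta<1$. Put $\gamma=\delta/2$ and

$$\Gamma=\{F^{-1}(k/T):0\le k\le T\},\qquad H(x)=E\big[v(X_0)\mathbf 1\{X_0<x\}\big].$$

The function $H$ is continuous and nondecreasing, with limits $0$ and $\sigma^2$. Parts (i) to (iv) cover both models. For the regression model, read $(x_{t-1},\eta_t)$ in place of $(X_{t-1},\varepsilon_t)$.

(i) *The halving step.* For $0\le r\le T$, consider the random vector

$$V_r(x)=\sum_{t\le T-r}\varepsilon_t\mathbf 1\{X_{t-1}<x\}+W(rH(x)),\qquad x\in\Gamma,$$

where $W$ is a Wiener process independent of the variables in the sum. Then $V_0$ is the partial sum process on $\Gamma$, and $V_T$ has the same law in both models.

Let $r>T^\gamma$ be a term of the sequence $T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots$, and let $r'=\lfloor r/2\rfloor$ be the next term. We shall pair $V_r$ with $V_{r'}$ so that

$$\max_{x\in\Gamma}|V_r(x)-V_{r'}(x)|=\tilde O(T^\gamma). \tag{3.2}$$

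In (ii) to (iv), all sums over $t$ run over $T-r<t\le T-r'$.

(ii) *Embedding.* Choose $d=2^J$ with $T^\gamma\le r/d<2T^\gamma$. Choose points $-\infty=y_0<\dots<y_d=\infty$ with $H(y_k)=k\sigma^2/d$, and put

$$I_k=[y_{k-1},y_k),\qquad c=r\sigma^2/d,\qquad c'=r'\sigma^2/d.$$

Both $c$ and $c'$ are of exact order $T^\gamma$.

Generate the model up to time $T-r$. Independently of it, take independent Wiener processes $B_1,\dots,B_d$. For $t=T-r+1,\dots,T-r'$ in turn, find the $k$ with $X_{t-1}\in I_k$. Embed $Q_{X_{t-1}}$ in the unused part of $B_k$, restarted at zero, with freshly drawn levels. Call the resulting increment $\varepsilon_t$ and the time used $\tau_t$. In the autoregression, $X_t$ is then given by (1.1).

Let $\mathcal F_t$ be generated by the observations and the $\tau$'s up to time $t$. After step $t$, the unused parts of $B_1,\dots,B_d$ are independent Wiener processes, independent of $\mathcal F_t$. This follows by induction: condition on $\mathcal F_{t-1}$ and the levels, and apply the strong Markov property to the one process in use. Consequently, the law of $(\varepsilon_t,\tau_t)$ given $\mathcal F_{t-1}$ depends only on $X_{t-1}$, and the observations have the correct joint law. By construction,

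$$\sum_t\varepsilon_t\mathbf 1\{X_{t-1}\in I_k\}=B_k(A_k),\qquad\text{where }A_k=\sum_t\tau_t\mathbf 1\{X_{t-1}\in I_k\}. \tag{3.3}$$

(iii) *The time used.* Let $\mathcal E$ be the event that

$$\big|A(D)-(c-c')|D|\big|\le\tfrac12c'\sqrt{|D|}\qquad\text{for all dyadic blocks }D. \tag{3.4}$$

We show that its complement has probability $O(T^{-\lambda'})$ for every $\lambda'$. By (A2), the $\tau_t$ have uniformly bounded moments of every order.

In the autoregression, $EA(D)=(c-c')|D|$. The conditional law of $(X_{s-1},\tau_s)_{s\ge t+q}$ given $\mathcal F_t$ arises by applying a fixed kernel to the conditional law of $X_{t+q-1}$ given $X_t$. So the summands of $A(D)$ have mixing coefficient at most $\beta(q-1)$ at lag $q$. Lemma 2.1(ii) with $\theta=\gamma/4$ gives

$$A(D)-EA(D)=\tilde O\big(T^{3\gamma/4}\sqrt{|D|}\big). \tag{3.5}$$

This suffices, because $T^{3\gamma/4}=o(c')$ and there are fewer than $2T$ blocks.

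In the regression, we admit only designs which satisfy

$$\Big|\sum_tv(x_{t-1})\mathbf 1\Big\{x_{t-1}\in\bigcup_{k\in D}I_k\Big\}-(c-c')|D|\Big|\le\tfrac14c'\sqrt{|D|} \tag{3.6}$$

for every $r$ considered in (i) and every $D$. By the same application of Lemma 2.1(ii), the design $(X_0,\dots,X_{T-1})$ satisfies (3.6) with probability $1-O(T^{-\lambda})$. The sum in (3.6) equals $EA(D)$ and is at most $c|D|$. The $\tau_t$ are now independent, so (3.5) holds again. Together with (3.6), it yields (3.4) with the required probability.

(iv) *The time left over.* Put $\mathcal F=\mathcal F_{T-r'}$. Let $\alpha_k=(c-A_k)/c'$ on $\mathcal E$, and $\alpha_k=1$ otherwise. Then $\alpha$ is $\mathcal F$-measurable and, by (3.4), always satisfies (2.2). Define

$$N_k=B_k(A_k+c'\alpha_k)-B_k(A_k),\qquad G=\Lambda_\alpha N.$$

Given $\mathcal F$, the $N_k$ are independent $\mathcal N(0,c'\alpha_k)$ variables. By Lemma 2.2, the $G_k$ are conditionally independent $\mathcal N(0,c')$ variables. In particular, $G$ is independent of $\mathcal F$.

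Concatenate the restrictions of $B_1,\dots,B_d$ to the fixed interval $[0,c]$. This gives a Wiener process $W$ on $[0,r\sigma^2]$, independent of the model up to time $T-r$. Next, set $W'(lc')=G_1+\dots+G_l$ and interpolate by independent Brownian bridges. This gives a Wiener process $W'$ on $[0,r'\sigma^2]$, independent of the model up to time $T-r'$. We use $W$ in $V_r$ and $W'$ in $V_{r'}$.

On $\mathcal E$ we have $B_k(c)=B_k(A_k)+N_k$. Fix $x\in\Gamma$, and choose $l<d$ with $y_l\le x\le y_{l+1}$. By (3.3), on $\mathcal E$,

$$\begin{aligned}V_r(x)-V_{r'}(x)={}&\sum_{k\le l}(N_k-G_k)+\big[W(rH(x))-W(lc)\big]\\&-\big[W'(r'H(x))-W'(lc')\big]-Z,\end{aligned}$$

where $Z=\sum_t\varepsilon_t\mathbf 1\{y_l\le X_{t-1}<x\}$.

Given $\mathcal F$, the first term is centered normal with variance at most $4(J+1)^2c'$. The two brackets are centered normal with variances at most $c$ and $c'$. All three terms are therefore $\tilde O(T^\gamma)$.

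For the last term, optional stopping gives $E(e^{\pm\varepsilon_t-\tau_t/2}\mid\mathcal F_{t-1})\le1$. The indicators in $Z$ are predictable, and the $\tau_t$ which they select sum to at most $A_{l+1}$. Hence $Ee^{\pm Z-A_{l+1}/2}\le1$. Since $A_{l+1}\le c$ on $\mathcal E$,

$$P\big(\mathcal E\cap\{|Z|>c\}\big)\le2e^{-c/2}.$$

A union bound over $\Gamma$ proves (3.2).

(v) *Conclusion.* After $O(\log T)$ halvings we reach an $r\le T^\gamma$. By (A2), $\max_t|\varepsilon_t|=\tilde O(T^\gamma)$. If $V_r$ and $V_0$ are built from the same sample, they differ by at most

$$r\max_t|\varepsilon_t|+\max_{x\in\Gamma}|W(rH(x))|=\tilde O(T^{2\gamma}).$$

Now glue the pairings, going from the autoregressive sample up to $V_T$ and from there down to the regression sample. This gives

$$\max_{x\in\Gamma}|S(x)-S'(x)|=\tilde O(T^\gamma\log T+T^{2\gamma})=\tilde O(T^\delta). \tag{3.7}$$

To pass from $\Gamma$ to all $x$, let $\Omega_T$ consist of the designs which satisfy (3.6) and

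$$\big|\#\{t:x_{t-1}\in I\}-TP(X_0\in I)\big|\le C\big(\sqrt{TP(X_0\in I)}\,\log T+\log^2T\big) \tag{3.8}$$

for all $I=[y,z)$ with $y,z\in\Gamma$. For $C$ large enough, Lemma 2.1(i) and part (iii) give $P((X_0,\dots,X_{T-1})\notin\Omega_T)=O(T^{-\lambda})$. Any interval lies between two such intervals, the smaller possibly empty, whose probabilities differ by at most $2/T$. So on $\Omega_T$, (3.8) holds for all intervals, with a larger $C$.

If both designs belong to $\Omega_T$, each has $O(\log^2T)$ points between neighboring points of $\Gamma$. There, $S$ and $S'$ vary by at most $O(\log^2T)\max_t(|\varepsilon_t|+|\eta_t|)=\tilde O(T^\delta)$. Together with (3.7), this proves the theorem. □

**PROOF OF COROLLARY 2.1.** Let $z_1<\dots<z_n$ be the distinct points of the two designs, and put $\Delta_i=(S-S')(z_i+)$. Summation by parts shows that the difference of the weighted sums equals

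$$w(z_n)\Delta_n-\sum_{i<n}\big(w(z_{i+1})-w(z_i)\big)\Delta_i.$$

An integrable function of bounded variation vanishes at infinity. The modulus of this expression is therefore at most $TV(w)\max_i|\Delta_i|$. □

**PROOF OF THEOREM 2.2.** Put $n=Th$ and $\omega=n^{-1/2}\log T$, so that $\omega\to0$. The intervals $I$ of length at most $2h$ produce at most $T^2$ nonempty index sets $\{t:x_{t-1}\in I\}$. By (3.8), each has $O(n)$ elements. The Marcinkiewicz–Zygmund and Markov inequalities give

$$\sup_I\Big|\sum_{t:\,x_{t-1}\in I}\eta_t\Big|=O(\sqrt n\,T^{\delta/2}) \tag{3.9}$$

with probability $1-O(T^{-\lambda})$. We work on the event where (3.9) and the bound of Corollary 2.1 hold and $(X_0,\dots,X_{T-1})\in\Omega_T$. The rest of the argument is deterministic and uniform in $x\in[a,b]$.

Let $U=[x-h,x+h]$. If $f$ has bounded variation and vanishes outside $U$, then for every finite signed measure $\nu$,

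$$\Big|\int f\,d\nu\Big|\le TV(f)\sup_{I\subset U}|\nu(I)|, \tag{3.10}$$

where the supremum is over intervals. To see this, write $f=f_1-f_2$ with nondecreasing $f_i$ taking values in $[0,TV(f)/2]$, and use $\int_Uf_i\,d\nu=\int_0^{TV(f)/2}\nu(U\cap\{f_i>s\})\,ds$.

Let $g(y)=K((x-y)/h)\,u((x-y)/h)$. Let $R$ be $m$ minus its Taylor polynomial of degree $p-1$ at $x$. Define

$$\hat\Psi=\frac1n\sum_tg(X_{t-1})u\Big(\frac{x-X_{t-1}}h\Big)^{\!\top},\quad\hat R=\frac1n\sum_t(gR)(X_{t-1}),\quad\hat e=\frac1n\sum_tg(X_{t-1})\varepsilon_t.$$

Define $\tilde\Psi$, $\tilde R$ and $\tilde e$ in the same way for the regression model.

The functions of $X_{t-1}$ which appear in $\hat\Psi$ and $\hat e$ have total variation $O(1)$. On $U$ we have $R=O(h^p)$ and $R'=O(h^{p-1})$, so the entries of $gR$ have total variation $O(h^p)$. Apply (3.10) with $\nu$ equal to the counting measure of either design minus $T$ times the law of $X_0$. By (3.8),

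$$\hat\Psi-\Psi_x=O(\omega),\quad\tilde\Psi-\Psi_x=O(\omega),\quad\hat R-\tilde R=O(h^p\omega),\quad\tilde R=O(h^p).$$

By (A3), the matrices $\hat\Psi$ and $\tilde\Psi$ have bounded inverses, which differ by $O(\omega)$. Corollary 2.1 gives $\hat e-\tilde e=O(T^\delta/n)$. From (3.9) and (3.10) we get $\tilde e=O(n^{-1/2}T^{\delta/2})$.

The least squares fit reproduces the Taylor polynomial. Hence $\hat m_h(x)-m(x)$ is the first coordinate of $\hat\Psi^{-1}(\hat R+\hat e)$, and likewise for $\tilde m_h$. Thus $\hat m_h(x)-\tilde m_h(x)$ is the first coordinate of

$$\hat\Psi^{-1}(\hat R-\tilde R+\hat e-\tilde e)+(\hat\Psi^{-1}-\tilde\Psi^{-1})(\tilde R+\tilde e)=O\big(h^p\omega+T^\delta/n\big).\qquad\square$$

## REFERENCES

BOLTHAUSEN, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10** 672–688.

CATTANEO, M. D., MASINI, R. P. and UNDERWOOD, W. G. (2025). Yurinskii's coupling for martingales. *Ann. Statist.* **53**. arXiv:2210.00362.

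ELDAN, R., MIKULINCER, D. and ZHAI, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* **48** 2494–2524.

GRAMA, I. G. and NEUMANN, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.* **34** 1701–1732.

HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

KALLENBERG, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

LI, X. and WU, W. B. (2026). Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes. Preprint, arXiv:2612.25775.

LINDEBERG, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15** 211–225.

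NEUMANN, M. H. and KREISS, J.-P. (1998). Regression-type inference in nonparametric autoregression. *Ann. Statist.* **26** 1570–1613.

ZHAI, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170** 821–845.
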